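# THE ERROR SEQUENCES OF BEST $L^2$-APPROXIMATION BY STEP FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $D_d$ be the squared $L^2$-distance from $f\in L^2[0,1]$ to the step functions with at most $d$ jumps. We show that $C(d)\le D_d\le C(d-1)$ for a convex function $C$ tending to zero. Conversely, every sequence with $C(d)\le D_d\le C(d-1/4)$ is attained exactly by a bounded function, which is a density if $D_0$ is small. This determines all possible rates of approximation up to constant factors. No system of linear inequalities describes the attainable sequences exactly. For monotone step densities there is an exact description: the gains $g_k=D_{k-1}-D_k$ are nonincreasing, and $g_{2k}<g_k$ whenever $g_k>0$.

*Keywords:* step functions, free knots, Bernstein's lethargy problem, quantization error, number of jumps

*Classification:* 41A15, 41A25, 62G07

## 1. INTRODUCTION

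Let $f:[0,1]\to\mathbb R$ be square integrable, for instance a bounded probability density. Let $D_d(f)$ be its squared $L^2$-distance from the step functions with at most $d$ jumps, where both the positions and the levels are free. Ferger and Venz [7] estimate the best approximating step function of a density from a sample. To select $d$ they turn to the maximal value $Q(d)$ of their criterion, which satisfies
$$Q(d)^2=\|f\|^2-D_d(f),$$
where $\|\cdot\|$ is the $L^2$-norm. What a selection rule can achieve depends on the shapes that $Q$ can take. We therefore ask which sequences are *error sequences*, that is, of the form $(D_d(f))_{d\ge0}$.

We first fix the notation. For an interval $I$ let $\bar f_I$ be the mean of $f$ on $I$, and call $c(I):=\int_I(f-\bar f_I)^2$ the cost of $I$. Adjacent intervals satisfy
$$c(I\cup J)=c(I)+c(J)+w(I,J),\qquad w(I,J):=\frac{|I||J|}{|I|+|J|}(\bar f_I-\bar f_J)^2. \tag{1}$$
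A finite set $S\subset(0,1)$ of *knots* cuts $[0,1]$ into cells. If $E(S)$ is their total cost, then
$$D_d(f)=\min\{E(S):|S|\le d\}.$$
The minimum exists because $c(I)$ is continuous in the end points of $I$, also where they coincide.

For a sequence $D=(D_d)_{d\ge0}$ put
$$g_k:=D_{k-1}-D_k,\qquad N:=\inf\{d:D_d=0\}\le\infty .$$
We call $g_k$ the *gain* of the $k$th jump. We call $D$ *admissible* if it is nonincreasing, tends to zero and has $g_k>0$ for $1\le k\le N$. Every error sequence is admissible, since step functions are dense and a cell of positive cost can be split with $w>0$. The trivial case $D_0=0$ is ignored in the proofs.

For approximation by polynomials, Bernstein [3] showed that every nonincreasing null sequence is a sequence of errors. Step functions behave differently. For monotone $f$ the error sequence is convex [1, 10]. For general $f$ it need not be, as is familiar from change-point detection [11, 12], and it can tend to zero arbitrarily slowly [2]. We know of no earlier substitute for convexity, and of no theorem that produces prescribed errors for step functions.

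Section 2 shows that $m$ consecutive gains never add up to more than $m+1$ earlier consecutive gains. Hence every error sequence is convex up to a shift of the index by one. Section 3 contains the converse results, which are the main part of the paper. They give a necessary and sufficient condition for a rate of approximation to occur. We do not obtain an exact description of all error sequences, but we prove that linear inequalities cannot provide one. Section 4 gives an exact description for monotone step densities, and for general monotone densities outside a borderline case. Section 5 draws two consequences for the selection of $d$.

## 2. INEQUALITIES FOR THE APPROXIMATION ERRORS

For integers $p,q>a\ge0$ put $b:=p+q-a-1$ and
$$\sigma(a,p,q):=D_a+D_b-D_p-D_q=\sum_{k=a+1}^{p}g_k-\sum_{k=q+1}^{b}g_k. \tag{2}$$
The last sum starts later than the one before it and has one term fewer.

**Theorem 2.1.** Every error sequence satisfies $\sigma(a,p,q)\ge0$ for all $p,q>a\ge0$. In particular,
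$$g_k\le g_j+g_{j+1}\qquad\forall\,k>j\ge1. \tag{3}$$

Proof. Choose knot sets $S$ and $T=\{t_1<\dots<t_b\}$ with $|S|=a$, $E(S)=D_a$ and $E(T)=D_b$. For $1\le j\le b$ define
$$P_j:=\{t_1,\dots,t_j\}\cup(S\cap(t_j,1)),\qquad P_j':=(S\cap(0,t_j))\cup\{t_j,\dots,t_b\}.$$
Taken together, the cells of $P_j$ and $P_j'$ are the cells of $T$ and those of $S\cup\{t_j\}$. By (1),
$$E(P_j)+E(P_j')\le D_a+D_b,\qquad |P_j|+|P_j'|\le a+b+1=p+q.$$
Moreover $|P_1|\le a+1\le p\le b\le|P_b|$ and $|P_{j+1}|\le|P_j|+1$. Hence $|P_j|=p$ for some $j$. Then $|P_j'|\le q$, and so $D_p+D_q\le D_a+D_b$. For (3) take $(a,p,q)=(j-1,j+1,k-1)$. □

For a nonincreasing null sequence $D$ let $\check D$ be its greatest convex minorant on $[0,\infty)$. The *contact points* are the integers $d$ with $\check D(d)=D_d$. They include $0$ and form an unbounded set, and $\check D$ is affine between consecutive ones.

**Corollary 2.2.** Every error sequence satisfies
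$$\check D(d)\le D_d\le\check D(d-1)\qquad\forall\,d\ge1.$$

Proof. Let $a<b$ be the consecutive contact points with $a<d\le b$, and put $q:=a+b+1-d\in(a,b]$. Theorem 2.1 gives
$$D_d\le D_a+D_b-D_q\le\check D(a)+\check D(b)-\check D(q)=\check D(d-1).\qquad\square$$

**Remark 2.3.** Exchanging the tails of two optimal partitions is the device by which Aggarwal, Schieber and Tokuyama [1] prove convexity for costs with the Monge property. Above, one additional knot takes the place of that property. We used only that splitting a cell never raises the cost. Theorem 2.1 therefore holds for other additive losses and for piecewise polynomials as well.

## 3. DENSITIES WITH PRESCRIBED APPROXIMATION ERRORS

The inequalities of Theorem 2.1 become sufficient once they hold with a small margin.

**Theorem 3.1.** Let $D$ be admissible.

(i) Assume that for all $0\le a<p\le N$ and $q>a$,
$$\sigma(a,p,q)\ge\begin{cases}0,&p-a\text{ even},\\[2pt] \big(\sum_{k=a+1}^p 1/g_k\big)^{-1},&p-a\text{ odd}.\end{cases} \tag{4}$$
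Then $D$ is the error sequence of some $f\in L^2[0,1]$. If $N<\infty$, then $f$ is a step function.

(ii) Assume that for all $p,q>a\ge0$,
$$\sigma(a,p,q)\ge\tfrac13\sup_{k>a}g_k. \tag{5}$$
Then $D$ is the error sequence of a function with $\int_0^1f=1$ and $|f-1|\le7\sqrt{D_0}$. For $D_0<1/49$ this is a density bounded away from zero and infinity.

If $p=a+1$ or $q=a+1$, then $\sigma(a,p,q)=g_{a+1}$ and (4) holds automatically. In the remaining cases the margin in (4) is zero for even $p-a$. For odd $p-a$ it is at most the fraction $(p-a)^{-2}\le1/9$ of $g_{a+1}+\dots+g_p$, by the inequality between the harmonic and the arithmetic mean.

The proof needs three lemmas. The first moves the problem to the half-line, by the change of variables that turns a Brownian bridge into a Brownian motion (Doob [6]). For $\phi\in L^2(0,\infty)$ and a set $S=\{v_1<\dots<v_d\}\subset(0,\infty)$ put $v_0:=0$ and
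$$W(u):=\int_0^u\phi,\qquad G(S):=\sum_{i=1}^d\frac{\{W(v_i)-W(v_{i-1})\}^2}{v_i-v_{i-1}}.$$
Thus $G(S)$ is the squared norm of the projection of $\phi$ onto the span of the functions $\mathbf 1_{(0,v)}$, $v\in S$.

**Lemma 3.2.** The formula
$$f(t)=1+(1+u)\phi(u)-W(u),\qquad u=\frac t{1-t}, \tag{6}$$
is a bijection from $L^2(0,\infty)$ onto $\{f\in L^2[0,1]:\int_0^1 f=1\}$. For every finite $S\subset(0,\infty)$,
$$E(\{v/(1+v):v\in S\})=\|\phi\|^2-G(S). \tag{7}$$

Proof. For $\phi=\mathbf 1_{(0,v)}$ and $s=v/(1+v)$, the function $f-1$ is
$$e_v:=\mathbf 1_{(0,s)}-v\mathbf 1_{(s,1)}=1-(1-s)^{-1}\mathbf 1_{(s,1)}.$$
It has mean zero, whence $\langle e_v,e_{v'}\rangle=\min(v,v')=\langle\mathbf 1_{(0,v)},\mathbf 1_{(0,v')}\rangle$. So $\mathbf 1_{(0,v)}\mapsto e_v$ extends to a linear isometry from $L^2(0,\infty)$ onto the functions of mean zero. Formula (6) passes to the limit along a.e. convergent subsequences. Finally, the constants and the $e_v$, $v\in S$, span the step functions with the knots in (7). □

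By (6), intervals of constancy of $\phi$ and $f$ correspond, and corresponding jumps have the same sign. By (7), the dilation $\phi(u)\mapsto r^{-1/2}\phi(u/r)$ does not change the error sequence.

The second lemma is a standard observation, valid on $[0,1]$ and on the half-line.

**Lemma 3.3.** Suppose that the function to be approximated equals a constant $y$ on an open interval $J$. Then an approximating step function can be made constant on $J$, and left unchanged elsewhere, without increasing its error or its number of jumps.

Proof. Among the values it takes on $J$, extend one nearest to $y$ over all of $J$. The new sequence of levels is a subsequence of the old one. □

We now build $\phi$ as a zigzag. Let $\mu_k>0$, $1\le k\le N$, be given. Put $u_0:=0$ and
$$u_k:=u_{k-1}+\frac{\mu_k^2}{g_k},\qquad \phi:=\sum_{k=1}^N(-1)^{k-1}\frac{g_k}{\mu_k}\mathbf 1_{(u_{k-1},u_k]}. \tag{8}$$
The $k$th piece has integral $\pm\mu_k$ and squared norm $g_k$, so $\|\phi\|^2=D_0$. For $a<p\le N$ define
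$$\kappa(a,p):=\frac{\{W(u_p)-W(u_a)\}^2}{u_p-u_a}=\frac{\big(\sum_{k=a+1}^p(-1)^k\mu_k\big)^2}{\sum_{k=a+1}^p\mu_k^2/g_k}. \tag{9}$$

**Lemma 3.4.** If $\kappa(a,p)\le\sigma(a,p,q)$ for all $0\le a<p\le N$ and $q>a$, then the function $f$ given by (6) and (8) has error sequence $D$.

Proof. It suffices to treat $1\le d\le N$. The knots $u_1,\dots,u_d$ give $G=g_1+\dots+g_d=D_0-D_d$. We show that no set of at most $d$ knots gives more.

By Lemma 3.3 the knots may be taken among the $u_k$. If the $u_k$ have a finite limit, a knot there is covered by the continuity of $G$. Since additional knots do not decrease $G$, we may assume
$$S=\{u_{k_1},\dots,u_{k_d}\},\qquad 0=k_0<k_1<\dots<k_d.$$
Put $q_i:=k_{i-1}+d-i+1$ for $1\le i\le d+1$. Then $q_1=d$ and $q_{d+1}=k_d$. For $i\le d$ we have $q_i>k_{i-1}$ and $k_i+q_i-k_{i-1}-1=q_{i+1}$. Therefore
$$G(S)=\sum_{i=1}^d\kappa(k_{i-1},k_i)\le\sum_{i=1}^d\big\{(D_{k_{i-1}}-D_{k_i})-(D_{q_i}-D_{q_{i+1}})\big\}=D_0-D_d,$$
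because both sums telescope. Now apply (7). □

Proof. [Theorem 3.1] For (i) take $\mu_k:=1$. Then $\kappa(a,p)$ is the right-hand side of (4), and Lemma 3.4 applies.

For (ii) take $\mu_k:=\sup_{j\ge k}g_j$. We check the hypothesis of Lemma 3.4. If $p=a+1$, both sides equal $g_{a+1}$. For $p\ge a+2$ put
$$x:=\mu_{a+1}-\mu_{a+2},\qquad y:=\begin{cases}\mu_{a+3},&p\ge a+3,\\0,&p=a+2.\end{cases}$$
As $(\mu_k)$ is nonincreasing, the alternating sum in (9) has modulus at most $x+y$. As $\mu_k\ge g_k$, the denominator is at least $\sum_{k=a+1}^p\mu_k\ge x+3y$. From $(x+y)^2\le(x+3y)(x+y/3)$ we get
$$\kappa(a,p)\le x+\tfrac13\mu_{a+2}.$$
If $x=0$, this is at most $\sigma(a,p,q)$ by (5). If $x>0$, then $g_{a+1}=\mu_{a+1}$, while $g_{q+1}\le\mu_{a+2}$. So (2) and (5) yield
$$\sigma(a,p,q)=g_{a+1}-g_{q+1}+\sigma(a+1,p,q+1)\ge x+\tfrac13\mu_{a+2}.$$
Thus Lemma 3.4 applies again.

It remains to bound $f$. Condition (5) with $p=a+1$ gives $\mu_k\le3g_k$, so $\phi$ vanishes beyond $9D_0$. Furthermore $|\phi|\le1$ and $0\le W\le\mu_1\le D_0$. After dilating $\phi$ with $r=1/(10D_0)$, formula (6) gives
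$$|f-1|\le(1+9rD_0)r^{-1/2}+r^{1/2}D_0=2\sqrt{10D_0}\le7\sqrt{D_0}.\qquad\square$$

We can now state the converse of Corollary 2.2. It includes every convex null sequence.

**Corollary 3.5.** Let $C:[0,\infty)\to[0,\infty)$ be convex with $C(x)\to0$ as $x\to\infty$. If $D_0=C(0)$ and
$$C(d)\le D_d\le C(d-\tfrac14)\qquad\forall\,d\ge1,$$
then the conclusion of Theorem 3.1 (ii) holds.

Proof. Put $c_k:=C(k-1)-C(k)$ and $\rho_k:=D_k-C(k)\ge0$. By convexity, $(c_k)$ is nonincreasing and $\rho_k\le c_k/4$ for $k\ge1$. Hence (2) gives
$$\sigma(a,p,q)\ge c_{a+1}+\rho_a-\rho_p-\rho_q\ge\tfrac12c_{a+1}+\rho_a. \tag{10}$$
With $p=a+1$ this shows that $D$ is admissible, since $C(a)>0$ forces $c_{a+1}>0$. Next, $g_k=c_k+\rho_{k-1}-\rho_k$. So $g_{a+1}\le c_{a+1}+\rho_a$, and $g_k\le\frac54c_{a+1}$ for $k\ge a+2$. Thus (10) implies (5). □

Risk bounds for step function estimators are usually stated in terms of the decay of $D_d(f)$, see Boysen et al. [5]. The next result says exactly which rates of decay occur.

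**Corollary 3.6.** For a positive nonincreasing null sequence $\varepsilon=(\varepsilon_d)_{d\ge0}$ the following are equivalent.

(a) There are $f\in L^2[0,1]$ and $K<\infty$ with $K^{-1}\varepsilon_d\le D_d(f)\le K\varepsilon_d$ for all $d$.

(b) Statement (a) holds with a density bounded away from zero and infinity.

(c) $\sup_{d\ge1}\varepsilon_d/\check\varepsilon(d-1)<\infty$.

Proof. Clearly (b) implies (a). Under (a) we have $\check D\le K\check\varepsilon$, so Corollary 2.2 gives $\varepsilon_d\le K^2\check\varepsilon(d-1)$.

Assume (c), and multiply $\varepsilon$ by a constant so that $\varepsilon_0<1/49$. Corollary 3.5 with $C=\check\varepsilon$ applies to
$$D_0:=\varepsilon_0,\qquad D_d:=\min\{\varepsilon_d,\check\varepsilon(d-\tfrac14)\}.$$
Since $\check\varepsilon$ is affine on $[d-1,d]$, we have $\check\varepsilon(d-\frac14)\ge\frac14\check\varepsilon(d-1)$. Together with (c) this proves (b). □

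For example, let $\varepsilon_0=1$ and $\varepsilon_d=1/j!$ for $2^j\le d<2^{j+1}$. At $d=2^{j+1}-1$, the chord from $2^j$ to $2^{j+1}$ shows that $\check\varepsilon(d-1)/\varepsilon_d\le2^{1-j}+1/(j+1)$. So no function is approximated at this rate.

The results of Section 2 are sharp. Fix $j\le N<\infty$ and $0<\epsilon\le1$, and let
$$g_j=\epsilon,\qquad g_k=1\quad\text{for all other }k\le N. \tag{11}$$
For $p\le N$ we have $\sigma(a,p,q)\ge\epsilon$ if $a<j\le p$, and $\sigma(a,p,q)\ge1$ otherwise. So (4) holds, and these gains occur. For $a=j-1$ and $b\le N$ they give $\sigma(a,p,q)=\epsilon$, which is arbitrarily small. The case $j=1$, $N=2$ shows that the shift $1$ in Corollary 2.2 cannot be reduced.

The margins in Theorem 3.1 cannot simply be dropped, nor can the gap be closed by finding further linear inequalities.

**Theorem 3.7.** The sequences
$$(4,3,3,2,1,0,0,\dots)\qquad\text{and}\qquad(6,6,4,3,2,0,0,\dots)$$
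are pointwise limits of error sequences, but their sum $(10,9,7,5,3,0,0,\dots)$ is not. Hence neither the cone of error sequences nor its closure is convex, and neither is the solution set of a system of linear inequalities.

Proof. The first sequence is the limit of (11) with $j=2$, $N=5$. For the second, take the gains $(\epsilon,2,1,1,2)$. One, two, or more consecutive gains with indices $\ge3$ add up to at most $2$, $3$, or $4$, respectively. For $a+2\le p\le5$ and $q\ge a+2$ this gives $\sigma\ge\epsilon$ if $a=0$, and $\sigma\ge0$ if $(a,p)=(2,4)$. In all other cases it gives $\sigma\ge1$. So (4) holds.

Suppose now that the error sequences of some functions converge to the sum. The map $f\mapsto\sqrt{D_d(f)}$ is Lipschitz with constant one, and $D_5\to0$. We may therefore replace these functions by step functions with exactly five jumps. After adding constants they have integral one.

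Number the six cells from left to right, and let $c_{i,j}$ be the cost of the union of cells $i,\dots,j$. Pass to the half-line, with jumps at $u_1<\dots<u_5$ and $u_0=0$. Put $W_j:=W(u_j)$, define $\kappa(i,j)$ by the first expression in (9), and let $\gamma_k:=\kappa(k-1,k)$. By (7), for $0\le i<j\le5$,
$$D_0=c_{1,j}+c_{j+1,6}+\kappa(0,j),\qquad c_{i+1,j}=\sum_{k=i+1}^j\gamma_k-\kappa(i,j). \tag{12}$$
A union of two, three or four adjacent cells costs at least $D_4$, $D_3$ or $D_2$, and these numbers tend to $3$, $5$ and $7$. Since $D_0\to10$, the first identity in (12) forces
$$\kappa(0,2),\ \kappa(0,3),\ \kappa(0,4)\to0,\qquad c_{1,2}\to3,\qquad c_{1,3}\to5.$$
By Lemma 3.3, $g_1=\max_j\kappa(0,j)$. As $g_1\to1$, the maximum is eventually attained at $j=1$ or $j=5$. Reflecting $[0,1]$ where necessary, we may assume $j=1$. Then $\gamma_1\to1$, and (12) gives $\gamma_2\to2$ and $\gamma_3\to2$.

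Dilate so that $u_2=1$. Then $W_2\to0$ and $W_1^2=\gamma_1u_1$, whence
$$\gamma_2(1-u_1)=(W_2-W_1)^2=\gamma_1u_1+o(1).$$
So $u_1\to2/3$ and $W_1^2\to2/3$. Also $W_3^2=o(u_3)$, and thus $\gamma_3(u_3-1)=(W_3-W_2)^2=o(u_3)$. It follows that $u_3\to1$ and $W_3\to0$. Consequently $\kappa(1,3)\to2$ and
$$c_{2,3}=\gamma_2+\gamma_3-\kappa(1,3)\to2.$$
This contradicts $c_{2,3}\ge D_4\to3$. □

The excluded sequence equals $C(d-\frac12)$ for $1\le d\le4$ and $C(d)$ otherwise, where $C(x)=2\max(5-x,0)$. So the shift $1/4$ in Corollary 3.5 cannot be raised to $1/2$. We do not know its best value.

**Remark 3.8.** By Lemma 3.2, $\sqrt{D_d}$ is the error of best $d$-term approximation from the dictionary $\{\mathbf 1_{(0,v)}:v>0\}$. The closest earlier work known to us is that of Borodin and Kopecká [4], who study Bernstein's problem for dictionaries in Hilbert space. They construct a dictionary for which every strictly decreasing null sequence occurs, and they show that the commonly used dictionaries do not have this property. For an orthonormal basis the squared errors are precisely the convex null sequences. Corollaries 2.2 and 3.5 show that step functions attain all of these and many more, but never depart from them by more than one index.

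## 4. MONOTONE DENSITIES

For monotone functions convexity is necessary. It is not sufficient, because the error sequence cannot stay affine for too long.

**Theorem 4.1.** Let $D$ be admissible.

(i) If $D$ is the error sequence of a monotone $f\in L^2[0,1]$, then
$$g_{k+1}\le g_k\quad\text{and}\quad g_{2k}<g_k\qquad\forall\,1\le k\le N. \tag{13}$$

(ii) If $N<\infty$ and (13) holds, then $D$ is the error sequence of a nonincreasing step density.

(iii) Let $N=\infty$. Assume (13), and assume that for some $\gamma\in(1,2)$,
$$g_{\lceil\gamma k\rceil}<g_k\quad\text{for all large }k. \tag{14}$$
Then $D$ is the error sequence of a nonincreasing square integrable density. Condition (14) cannot be omitted.

No restriction on $D_0$ is needed here. In particular, every strictly convex null sequence is the error sequence of a monotone density.

Necessity rests on the Monge inequality. Let $f$ be monotone and let $I,J,K$ be consecutive intervals. Replacing $J$ by $I\cup J$ increases the first factor of $w(J,K)$ and does not decrease the second. By (1) this means
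$$c(I\cup J)+c(J\cup K)\le c(I\cup J\cup K)+c(J). \tag{15}$$
If all three lengths are positive, the inequality is strict unless $f$ is a.e. constant on $I\cup J\cup K$.

For $\lambda>0$ call a knot set *$\lambda$-optimal* if it minimizes $E(S)+\lambda|S|$.

**Lemma 4.2.** If $f$ is monotone and $S,T$ are both $\lambda$-optimal, then no open cell of $S$ contains two points of $T$.

Proof. Otherwise there are a cell $(x_0,x_3)$ of $S$ and a cell $(x_1,x_2)$ of $T$ with $x_0<x_1<x_2<x_3$. The best step function with knots $T$ really jumps at $x_1$ and $x_2$, since $\lambda>0$. If $f$ were constant on $(x_0,x_3)$, the modification in Lemma 3.3 would strictly reduce its error, which is impossible.

So (15) is strict for the three intervals between $x_0,\dots,x_3$. The sets
$$(S\cap[0,x_0])\cup(T\cap[x_2,1]),\qquad(T\cap[0,x_1])\cup(S\cap[x_3,1]) \tag{16}$$
have $|S|+|T|$ knots in all, and their total cost is less than $E(S)+E(T)$. This contradicts $\lambda$-optimality. □

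For sufficiency we place the knots on widely separated scales of the half-line, where they hardly interact. Let distinct points $v_k>0$ be given. We identify a finite set $S$ of indices with the knot set $\{v_j:j\in S\}$.

For $k\notin S$ let $\chi_{k,S}$ be the normalized component of $\mathbf 1_{(0,v_k)}$ orthogonal to all $\mathbf 1_{(0,v_j)}$, $j\in S$. If $\alpha<v_k<\beta$ are the neighbours of $v_k$ in $\{0,\infty\}\cup\{v_j:j\in S\}$, then $\chi_{k,S}$ is a positive multiple of
$$\frac{\mathbf 1_{(\alpha,v_k)}}{v_k-\alpha}-\frac{\mathbf 1_{(v_k,\beta)}}{\beta-v_k}, \tag{17}$$
with the second term absent if $\beta=\infty$. These are unbalanced Haar functions in the sense of [8]. For every $\phi$,
$$G(S\cup\{k\})-G(S)=\langle\phi,\chi_{k,S}\rangle^2. \tag{18}$$

**Lemma 4.3.** Suppose that $\min(v_j/v_k,\,v_k/v_j)\le\eta^2$ for all $j\ne k$, where $\eta>0$. Then $\|\chi_{k,S}-\chi_{k,S'}\|\le4\eta$ for all finite sets $S,S'$ not containing $k$.

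Proof. Put $\xi:=v_k^{-1/2}\mathbf 1_{(0,v_k)}$. Its projection onto the span belonging to $S$ has squared norm
$$\theta=\frac1{v_k}\Big(\alpha+\frac{(v_k-\alpha)^2}{\beta-\alpha}\Big)\le\frac\alpha{v_k}+\frac{v_k}\beta\le2\eta^2.$$
Hence $\|\chi_{k,S}-\xi\|^2=2-2\sqrt{1-\theta}\le4\eta^2$. The same holds for $S'$. □

Proof. [Theorem 4.1] *Step 1: necessity.* For completeness we recall the argument of [1] for convexity. Let $d\ge1$, and let $S=\{s_1<\dots<s_{d-1}\}$ and $T=\{t_1<\dots<t_{d+1}\}$ be optimal for their sizes. Put $s_0:=0$ and $s_d:=1$. The least $i\ge0$ with $t_{i+2}\le s_{i+1}$ satisfies $s_i<t_{i+1}<t_{i+2}\le s_{i+1}$. For these four points both sets in (16) have $d$ knots. So (15) gives $2D_d\le D_{d-1}+D_{d+1}$.

Suppose that $g_{2k}=g_k=:\lambda>0$. By convexity there are $\lambda$-optimal sets $S$ and $T$ with $|S|=k-1$ and $|T|=2k$. At least $k+1$ points of $T$ lie in the $k$ open cells of $S$, contrary to Lemma 4.2. This proves (i).

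*Step 2: ordering the knots.* Assume the hypotheses of (ii) or (iii). Split the indices $1\le k\le N$ into maximal blocks $\{k_i,\dots,k_{i+1}-1\}$ of equal gains, with $k_1=1$. By (13), block $i$ has size $m_i:=k_{i+1}-k_i\le k_i$.

We arrange the indices in a row, block by block. The first $k_i-1$ indices leave $k_i$ gaps, the two ends included. Insert the members of block $i$ into the $m_i$ leftmost gaps, one into each.

We claim that each index $j$ ends up with only finitely many indices to its right. Only $N=\infty$ needs proof. Consider the stages $i$ after the insertion of $j$. Let $L_i\in[1,k_i]$ be the number of gaps to the left of $j$ just before block $i$ is inserted.

- If $m_i\le L_i$, nothing is placed to the right of $j$, and $L_{i+1}/k_{i+1}=(L_i+m_i)/(k_i+m_i)\ge L_i/k_i$.
- If $m_i>L_i$, then $L_{i+1}=2L_i$, so the ratio $L_i/k_i$ is multiplied by $2k_i/k_{i+1}\ge1$.

By (14) we have $k_{i+1}\le\lceil\gamma k_i\rceil$ for large $i$, so this last factor eventually exceeds a constant greater than one. Since $L_i/k_i\le1$, the second case occurs only finitely often. The claim follows.

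*Step 3: the construction.* Let $\delta_k>0$ be the distance from $g_k$ to the nearest different value in $\{0,g_1,g_2,\dots\}$, and put $\eta_k:=\delta_k/(9D_0)$. By Step 2 the row can be listed from right to left as $j_1,j_2,\dots$. Define
$$v_{j_1}:=\frac1{4D_0},\qquad v_{j_{r+1}}:=v_{j_r}\min(\eta_{j_r},\eta_{j_{r+1}})^2 .$$
Then Lemma 4.3 applies to each $k$ with $\eta=\eta_k$.

The functions $\chi_k:=\chi_{k,\{1,\dots,k-1\}}$ are orthonormal. Put
$$\phi:=\sum_{k=1}^N\sqrt{g_k}\,\chi_k .$$
Then $\|\phi\|^2=D_0$ and $G(\{1,\dots,d\})=D_0-D_d$ for $d\le N$. Also, $\phi$ is constant between neighbouring points $v_k$ and vanishes beyond $v_{j_1}$.

Lemma 4.3 gives $|\langle\phi,\chi_{k,S}\rangle-\sqrt{g_k}|\le4\eta_k\sqrt{D_0}$ for every finite $S$ not containing $k$. Using $\delta_k\le g_k\le D_0$ and (18), we obtain
$$\langle\phi,\chi_{k,S}\rangle>0,\qquad|G(S\cup\{k\})-G(S)-g_k|\le8\eta_kD_0<\delta_k. \tag{19}$$
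Take for $S$ the immediate neighbours of $k$ in the row. Then (17) and (19) show that $\phi$ jumps downwards at $v_k$. So the function $f$ in (6) is nonincreasing. Its least value is $1-W(v_{j_1})\ge1-\sqrt{v_{j_1}D_0}=1/2$, and therefore $f$ is a density.

*Step 4: optimality.* Fix $1\le d\le N$, say in block $i$, and put $\lambda:=g_d$. By Lemma 3.3 only knots among the $v_k$ need be considered. Let $S$ be any finite set of indices. By (19), the quantity $G(S)-\lambda|S|$ increases when a missing index $k<k_i$ is added. It also increases when an index $k\ge k_{i+1}$ is deleted.

After finitely many such changes, $S$ consists of $1,\dots,k_i-1$ and some members of block $i$. These members lie in different gaps of $\{1,\dots,k_i-1\}$. By (17) and (18), each of them contributes exactly $\langle\phi,\chi_k\rangle^2=\lambda$ to $G(S)$. So all sets of this form give the same value of $G(S)-\lambda|S|$, and this value is the maximum.

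One of these sets is $\{1,\dots,d\}$. Hence $G(S)\le D_0-D_d$ whenever $|S|\le d$, and (7) gives $D_d(f)=D_d$.

*Step 5: condition (14) cannot be omitted.* Let $g_k=3^{-j}$ for $2^j\le k<2^{j+1}$. These gains are summable and satisfy (13). Suppose that they belong to a monotone $f$, and let $S_j$ be an optimal set of $2^j-1$ knots.

Both $S_j$ and $S_{j+1}$ are $3^{-j}$-optimal. By Lemma 4.2 and counting, $S_{j+1}$ arises from $S_j$ by splitting every cell once. Each split must save at least $3^{-j}$, so every cell of $S_j$ costs at least $3^{-j}$.

On the other hand, $f$ is bounded on an inner cell of $S_2$, and that cell is the union of $2^{j-2}$ cells of $S_j$. For one of them both the length and the oscillation of $f$ are $O(2^{-j})$. Its cost is $O(8^{-j})$, a contradiction for large $j$. □

**Remark 4.4.** Let $\nu$ be a distribution on $\mathbb R$ with finite variance. Its $k$-means cost, or quantization error [9], is
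$$V_k(\nu):=\inf_{|A|\le k}\int\operatorname{dist}(x,A)^2\,\nu(\mathrm dx).$$
This equals $D_{k-1}$ of the quantile function of $\nu$. Convexity of $V_k$ in $k$ is known [1, 10], and widely spaced atoms are a familiar way to make $V_k$ decay slowly [9]. Theorem 4.1 solves the inverse problem for finitely supported distributions: their sequences of $k$-means costs are characterized by (13). It also shows that every strictly convex null sequence is $(V_k(\nu))_{k\ge1}$ for some $\nu$.

## 5. SELECTION OF THE NUMBER OF JUMPS

Call $d$ *selectable* if it minimizes $D_d(f)+\lambda d$ for some $\lambda>0$. It is known that a linear penalty can skip some values of $d$ [11, 12]. Apart from the fact that $0$ is always selectable, there is no restriction on which ones it skips.

**Corollary 5.1.** Every set $A$ of nonnegative integers containing $0$ is the set of selectable values for some density bounded away from zero and infinity.

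Proof. Choose a piecewise affine convex function $C$ with $C(0)<1/49$ and $C(x)\to0$, whose corners are exactly the positive elements of $A$. Put $D_d:=C(d)$ for $d\in A$ and $D_d:=C(d-\frac14)$ otherwise, and apply Corollary 3.5.

Each $d\in A$ is selected by a supporting line of $C$ with negative slope. Any other $d$ either exceeds all elements of $A$, in which case $D_d=D_{\max A}=0$, or has $D_d$ strictly above the chord between its neighbours in $A$. In neither case is it selectable. □

Finally, let $f$ be a step density with $N\ge1$ jumps whose plateaus are all longer than $\delta>0$. Then $Q(d)=\|f\|$ for every $d\ge N$, and for $d>N$ the optimal knots are not unique. The hypothesis of [7, Theorem 4.1], where $N$ is estimated by maximizing an empirical version of $Q$, therefore excludes candidates $d>N$. Inequality (3) suggests a rule that needs no upper bound on $N$.

Let $F_n(I)$ be the fraction of a sample of size $n$ from $f$ that falls into $I$. Let $Q_n(d)^2$ be the supremum of $\sum_IF_n(I)^2/|I|$ over all partitions with at most $d$ knots whose cells $I$ are longer than $\delta$. Define
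$$\hat d_n:=\min\{d\ge0:Q_n(d+2)^2-Q_n(d)^2<\lambda\}$$
and
$$B_n:=\sup_{|I|>\delta}\frac{|F_n(I)-\int_If|}{\sqrt{|I|}},\qquad r_n:=2\|f\|\sqrt{N+3}\,B_n+(N+3)B_n^2 .$$
Let $w_*$ be the least value of $w(I,J)$ over adjacent plateaus $I,J$ of $f$.

**Proposition 5.2.** If $2r_n<\lambda\le w_*-2r_n$, then $\hat d_n=N$.

Proof. By Lemma 3.3, each $Q(d)$ is attained at a subset of the true jumps, and such a subset has all cells longer than $\delta$. The same lemma gives $g_N=D_{N-1}=w_*$. As in [7, Lemma 3.2], the triangle inequality yields $|Q_n(d)-Q(d)|\le\sqrt{d+1}\,B_n$. Hence $|Q_n(d)^2-Q(d)^2|\le r_n$ for $d\le N+2$.

Now $Q(d+2)^2-Q(d)^2=g_{d+1}+g_{d+2}$. This vanishes for $d=N$, and by (3) it is at least $g_N=w_*$ for every $d<N$. □

If $f$ is positive and $\delta=n^{-2\beta}$ with $0<\beta<1$, then $B_n\to0$ a.s. by [7, Lemma 3.5]. For every fixed $\lambda\in(0,w_*)$ we then have $\hat d_n=N$ for all large $n$, almost surely. Looking only one jump ahead gives no such guarantee in terms of $w_*$, because by (11) an earlier gain can be an arbitrarily small fraction of $g_N$.
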